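# On the Exact Approximation Threshold of ℓ₀-Constrained Sparse Inverse Covariance Estimation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a Gaussian graphical model with a prescribed number of edges is a nonconvex log-determinant problem. Phan and Menickelly (2020) showed that a homotopy Newton method accumulates at stationary points of this problem when a level set is compact. We give a homotopy Newton method with a global guarantee for every sample correlation matrix, singular or not. For any $\beta>1$, it finds in polynomial time a model with at most $\lceil\beta^2s\rceil$ edges whose log-likelihood is, up to an arbitrary $\epsilon$, at least that of every $s$-edge inverse covariance matrix with largest eigenvalue at most $\beta$. The factor $\beta^2$ is exact: every smaller constant is NP-hard to achieve, even with an additive error nearly linear in the dimension. The subsequent iterates converge Q-quadratically to a strict local minimizer, unless their objective values tend to $-\infty$, in which case the problem has no solution.

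**Summary of Contribution:** We strengthen stationarity guarantees for the $\ell_0$-constrained Gaussian likelihood problem to a nonasymptotic global guarantee, and we prove that its sparsity factor is optimal unless P = NP.

**Keywords:** $\ell_0$-constrained • inverse covariance • homotopy Newton • rounding • hardness of approximation

## 1. Introduction

Let $\mathbf S\succeq\mathbf 0$ be the sample covariance matrix of observations from an $n$-variate Gaussian distribution. The nonzero off-diagonal entries of the inverse covariance matrix are the edges of the associated graphical model. Maximizing the likelihood with at most $\kappa$ nonzero entries leads to

$$\min_{\mathbf X}\ f(\mathbf X)\triangleq\operatorname{tr}(\mathbf{SX})-\log\det\mathbf X\quad\text{s.t.}\quad\mathbf X\in\Omega\cap\mathbb S^n_{++},\tag{1}$$

where $\Omega=\{\mathbf X:\|\mathbf X\|_0\le\kappa,\ X_{ij}=0\ \forall(i,j)\in\mathfrak I\}$ and $\mathfrak I$ is a symmetric set of forbidden off-diagonal positions. Throughout, the variables are standardized so that $S_{ii}=1$.

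Most methods for (1) come with local guarantees. Lu and Zhang (2013) obtain first-order points by penalty decomposition, and Yuan et al. (2017) obtain coordinatewise minima by exchanging edges. Our starting point is the work of Phan and Menickelly (2020). Their inner method accumulates at strict local minimizers of a ridge-regularized problem. Their theorem 6 states that, if (1) has a compact level set, every accumulation point of the outer homotopy satisfies

$$\overline{\mathbf X}=P_\Omega\big(\overline{\mathbf X}-t\nabla f(\overline{\mathbf X})\big)\quad\text{for all }t\in(0,T)\tag{2}$$

for some $T>0$. No rate is given. Moreover, (2) says little about the objective value: it holds at the maximum likelihood estimate on *any* graph that fills the budget, provided that this estimate exists and has no zero on an edge. Mixed-integer methods can certify optimality for regularized versions of (1) (Bertsimas et al. 2020), but they have no polynomial bound on the running time.

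Polynomial-time global guarantees are known for objectives with restricted strong convexity and smoothness. The closest results are those of Axiotis and Sviridenko (2021, 2022), who match any sparse solution after enlarging the support by a constant multiple of the restricted condition number. For least squares, Lin et al. (2026) rule out sublinear powers of that number under a small-set expansion hypothesis. Similar curvature assumptions underlie the greedy approximation ratio of Elenberg et al. (2018) and the quadratic convergence result of Zhou et al. (2021).

These results do not apply directly to (1), because the curvature of $f$ is bounded neither above nor away from zero. Even on a box $\alpha\mathbf I\preceq\mathbf X\preceq\beta\mathbf I$, the condition number is $(\beta/\alpha)^2$, and hard thresholding does not preserve the box. Yuan et al. (2014) handle the latter difficulty by assuming diagonal dominance. Other guarantees require a well-specified sparse model (Johnson et al. 2012) or total positivity (Echave-Sustaeta Rodríguez et al. 2026).

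Our main contribution is to determine exactly how many edges a polynomial-time method needs in order to compete with a sparse model. Let $\mathrm{OPT}(s,\beta)$ be the minimum of $f$ over the matrices $\mathbf 0\prec\mathbf Y\preceq\beta\mathbf I$ that vanish on $\mathfrak I$ and have at most $s$ edges. Given a budget of $k$ edges, our algorithm computes a feasible $\mathbf X^0$ with

$$f(\mathbf X^0)\le\mathrm{OPT}(s,\beta)+\epsilon\quad\text{for all }\beta>1\text{ and all integers }s\ge1\text{ with }\beta^2s\le k.\tag{3}$$

No level set needs to be compact. The smallest eigenvalue of $\mathbf Y$ plays no role, although it can be of order $1/n$ in sparse models with bounded $\beta$; an example is the Laplacian of a bounded-degree expander plus $\mathbf I/n$. For every fixed rational $\beta>1$, we show that replacing $\beta^2$ in (3) by a smaller constant is NP-hard. We also obtain an approximation ratio relative to the global optimum of (1), with no enlargement of the budget. Finally, whenever (1) is bounded below, the whole sequence of iterates converges Q-quadratically to a strict local minimizer that satisfies (2) with $T=1/16$. These results concern a new algorithm; we make no such claims for the method of Phan and Menickelly.

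The algorithm solves a convex relaxation and rounds the solution. The relaxation uses the perspective function (Frangioni and Gentile 2006) and is related to the $k$-support norm (Argyriou et al. 2012). For sparse ridge regression, such relaxations have been rounded by Pilanci et al. (2015), Xie and Deng (2020), and Yi and Li (2026). Three further ingredients are needed here: a universal curvature bound for $f$ after its diagonal is optimized, a rounding rule that meets the budget exactly, and a reduction that makes both factors of the Hessian $\mathbf X^{-1}\otimes\mathbf X^{-1}$ hard at once.

Section 2 collects basic estimates, and Section 3 presents the relaxation and the algorithm. The guarantees are proved in Section 4 and the matching lower bound in Section 5. Section 6 concludes.

### 1.1. Notation

We write $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^T\mathbf B)$, $\sigma_{\max}$ for the largest eigenvalue, $\mathbf J$ for an all-ones matrix, and $P_\Omega$ for the Frobenius projection onto $\Omega$. Let $\mathcal E$ be the set of unordered pairs $\{i,j\}$, $i\ne j$, not forbidden by $\mathfrak I$, and let $N=|\mathcal E|$. For $e=\{i,j\}$, put $X_e=X_{ij}$ and $\mathbf M_e=\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T$. The edge set of $\mathbf X$ is $E(\mathbf X)=\{e:X_e\neq0\}$. The space of symmetric matrices with $E(\mathbf X)\subseteq E$ is $\mathcal V(E)$, and $\mathcal V=\mathcal V(\mathcal E)$. The coordinate vectors of $\mathbb R^{\mathcal E}$ are $\mathbf 1_e$, and $\mathbf x_{\mathcal A}$ agrees with $\mathbf x$ on $\mathcal A$ and is zero elsewhere. Derivatives along a fixed direction are denoted by $D^2$ and $D^3$. We take $\epsilon\in(0,1)$.

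## 2. Preliminary Results

**Assumption 1.** *The matrix $\mathbf S\succeq\mathbf 0$ has unit diagonal, and $\kappa=n+2k$ for an integer $2\le k<N$.*

This is a normalization. If some $S_{ii}=0$, then (1) is unbounded. Otherwise, diagonal scaling preserves supports and changes $f$ by a constant. A feasible matrix has $n+2|E(\mathbf X)|$ nonzeros, the case $k\le1$ is solved by enumeration, and for $k\ge N$ the problem is convex. Assumption 1 is in force in Sections 2–4.

It does not imply that (1) has a solution. If $\mathfrak I=\emptyset$, $\mathbf S$ has rank $r<n$, and $k\ge r(r+1)/2$, then $\mathbf S$ has a null vector $\mathbf v$ with at most $r+1$ nonzeros. The matrices $\mathbf I+t\mathbf v\mathbf v^T$ are then feasible and drive $f$ to $-\infty$.

**Lemma 1.** *Let $\mathbf X\succ\mathbf 0$, let $\mathbf H$ be symmetric, and put $u=\|\mathbf X^{-1/2}\mathbf H\mathbf X^{-1/2}\|_F$. Then*

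$$\frac{u^2}{2(1+u)}\le f(\mathbf X+\mathbf H)-f(\mathbf X)-\langle\nabla f(\mathbf X),\mathbf H\rangle\le\frac{u^2}{2(1-u)}.$$

*The first inequality holds whenever $\mathbf X+\mathbf H\succ\mathbf 0$. The second holds whenever $u<1$, which implies $\mathbf X+\mathbf H\succ\mathbf 0$.*

**Proof.** The middle expression is the sum of $\mu-\log(1+\mu)=\int_0^\mu t/(1+t)\,dt$ over the eigenvalues $\mu$ of $\mathbf X^{-1/2}\mathbf H\mathbf X^{-1/2}$. Each satisfies $|\mu|\le u$, and their squares sum to $u^2$. □

Next we eliminate the diagonal. For $\mathbf x\in\mathbb R^{\mathcal E}$, define

$$\varphi(\mathbf x)\triangleq\min\{f(\mathbf X):\mathbf X\in\mathcal V,\ \mathbf X\succ\mathbf 0,\ X_e=x_e\ \forall e\in\mathcal E\}.$$

This removes both the positive definiteness constraint and the unbounded curvature along coordinates.

**Lemma 2.** *The minimum is attained at a unique matrix $\mathbf X(\mathbf x)$, and its inverse has unit diagonal. The function $\varphi$ is smooth and convex on $\mathbb R^{\mathcal E}$, and*

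$$\varphi(\mathbf x+t\mathbf 1_e)\le\varphi(\mathbf x)+t\,\partial_e\varphi(\mathbf x)+t^2\quad\text{for all }\mathbf x,\ e,\ t.\tag{4}$$

**Proof.** A large diagonal is feasible. On the feasible set, $f$ differs by a constant from $\operatorname{tr}\mathbf X-\log\det\mathbf X$, which has compact level sets and a positive definite Hessian. Hence the minimizer exists, is unique, and is smooth in $\mathbf x$ by the implicit function theorem. The optimality conditions say that $\mathbf W=\mathbf X(\mathbf x)^{-1}$ has unit diagonal. Partial minimization preserves convexity.

For $e=\{i,j\}$, let $\mathbf H=\mathbf M_e-W_e(\mathbf e_i\mathbf e_i^T+\mathbf e_j\mathbf e_j^T)$. For small $|t|$ we have $\varphi(\mathbf x+t\mathbf 1_e)\le f(\mathbf X(\mathbf x)+t\mathbf H)$, with equality at $t=0$. A $2\times2$ computation therefore gives

$$\partial_e^2\varphi(\mathbf x)\le\operatorname{tr}(\mathbf{WHWH})=2(1-W_e^2)^2\le2.$$

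This holds at every $\mathbf x$, and (4) follows. □

We also use standard facts about self-concordance. Let $g$ be a smooth function on a relatively open convex set, with positive definite Hessian and with $g\to\infty$ at the boundary. It is *self-concordant* if $|D^3g|\le2(D^2g)^{3/2}$ in every direction. An example is $f$ on $\mathcal V(E)\cap\mathbb S^n_{++}$. Let $\|\cdot\|_v$ be the Hessian norm at $v$, and let $\lambda=\|\nabla g(v)\|_v^*$ be the Newton decrement. The *damped* Newton step has stepsize $1/(1+\lambda)$.

**Lemma 3** (Nesterov 2004, sections 4.1 and 4.2)**.** *Let $g$ be self-concordant.*

*i. A damped Newton step stays in the domain, lowers $g$ by at least $\lambda-\log(1+\lambda)$, and leaves a decrement of at most $2\lambda^2$.*

*ii. If $\lambda<1/2$, then $g$ has a unique minimizer $v^*$, with $g(v)-g(v^*)\le-\lambda-\log(1-\lambda)$ and $\|v-v^*\|_{v^*}\le\lambda/(1-2\lambda)$. A full Newton step stays in the domain and leaves a decrement of at most $\lambda^2/(1-\lambda)^2$.*

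*iii. If $g$ is a $\nu$-barrier, meaning that $\lambda^2\le\nu$ everywhere, then $\langle\nabla g(v),w-v\rangle\le\nu$ for all $w$ in the closure of the domain.*

## 3. Homotopy Newton Algorithm with Rounding

### 3.1. A Convex Relaxation

For a real number $s\in(0,k-1]$, let $\beta_s=\sqrt{k/s}$ and define

$$F_s(\mathbf X,\mathbf z)\triangleq f(\mathbf X)+\frac sk\sum_{e\in\mathcal E}\Big(\frac{X_e^2}{z_e}-X_e^2\Big),$$

$$\mathcal Q_s\triangleq\Big\{(\mathbf X,\mathbf z)\in\mathcal V\times[0,1]^{\mathcal E}:\ \mathbf 0\prec\mathbf X\preceq\beta_s\mathbf I,\ \sum_ez_e=s\Big\}.$$

Here $0^2/0=0$, and $x^2/0=+\infty$ for $x\ne0$. Let $F_s^*=\inf_{\mathcal Q_s}F_s$, which is at least $-n\log\beta_s$. On the relative interior of $\mathcal Q_s$, we use $B=9B_0$, where

$$B_0(\mathbf X,\mathbf z)=-\log\det\mathbf X-\log\det(\beta_s\mathbf I-\mathbf X)-\sum_e\log\big(z_e(1-z_e)\big).$$

Since $B_0$ is a sum of standard logarithmic barriers, $B$ is a $\nu$-barrier with $\nu=18(n+N)$. The next lemma verifies a compatibility condition of the kind introduced by Nesterov and Nemirovskii (1994).

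**Lemma 4.** *The function $F_s$ is convex on $\mathcal Q_s$, and it remains convex when the constraint $\sum_ez_e=s$ is dropped. For every $t\ge0$, the function $g_t=tF_s+B$ is self-concordant.*

**Proof.** Write $\beta=\beta_s$ and $h(\mathbf X)=-\log\det\mathbf X-\|\mathbf X\|_F^2/(2\beta^2)$. Then

$$F_s=h(\mathbf X)+\operatorname{tr}(\mathbf{SX})+\frac1{2\beta^2}\sum_iX_{ii}^2+\frac1{\beta^2}\sum_e\frac{X_e^2}{z_e},\tag{5}$$

and all terms after the first are convex.

Fix an interior point and a direction $(\mathbf H,\mathbf w)$, and put $b=(D^2B_0)^{1/2}$. Work in an eigenbasis of $\mathbf X$, with eigenvalues $\beta\mu_i$ and $0<\mu_i<1$. Let $\mathbf K=\mathbf X^{-1/2}\mathbf H\mathbf X^{-1/2}$ and $\boldsymbol\Lambda=\operatorname{diag}(1-\mu_i)$. Then

$$D^2h=\sum_{i,j}K_{ij}^2(1-\mu_i\mu_j)\ge\operatorname{tr}(\boldsymbol\Lambda\mathbf K^2)\ge0,\qquad D^3h=-2\operatorname{tr}\mathbf K^3.$$

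This proves convexity. Furthermore,

$$b^2\ge\sum_{i,j}K_{ij}^2\,\frac{(1-\mu_i)(1-\mu_j)+\mu_i\mu_j}{(1-\mu_i)(1-\mu_j)}.$$

Split the indices into two classes according to whether $\mu_i\ge1/2$. The numerator equals $\frac12+2(\mu_i-\frac12)(\mu_j-\frac12)$, which is at least $1/2$ within a class. Hence the diagonal blocks satisfy $\|\boldsymbol\Lambda_a^{-1/2}\mathbf K_{aa}\boldsymbol\Lambda_a^{-1/2}\|_F\le\sqrt2\,b$, and so

$$-\sqrt2\,b\,\boldsymbol\Lambda_a\preceq\mathbf K_{aa}\preceq\sqrt2\,b\,\boldsymbol\Lambda_a\qquad(a=1,2).$$

Let $a'$ denote the other class. Block multiplication gives $\operatorname{tr}\mathbf K^3=\sum_a\operatorname{tr}(\mathbf K_{aa}\mathbf R_a)$, where $\mathbf R_a=\mathbf K_{aa}^2+3\mathbf K_{aa'}\mathbf K_{a'a}$ satisfies $\mathbf 0\preceq\mathbf R_a\preceq3(\mathbf K^2)_{aa}$. Therefore

$$|D^3h|\le6\sqrt2\,b\operatorname{tr}(\boldsymbol\Lambda\mathbf K^2)\le9b\,D^2h.$$

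The third derivative of $X_e^2/z_e$ is $-3w_e/z_e$ times its second derivative, and $|w_e/z_e|\le b$. By (5), $|D^3F_s|\le9b\,D^2F_s$. With $c=tD^2F_s$, we conclude that

$$|D^3g_t|\le9bc+18b^3\le2(c+9b^2)^{3/2}=2(D^2g_t)^{3/2},$$

where we used $(9b^2+c)^{3/2}\ge27b^3+\frac92bc$. Finally, $g_t\to\infty$ at the boundary because $F_s$ is bounded below. □

### 3.2. Algorithm Description

**3.2.1. Following the Homotopy Path.** The procedure PATH$(s)$ starts from

$$\mathbf X=\tfrac12\beta_s\mathbf I,\qquad z_e=s/N\ \ (e\in\mathcal E),\qquad t=1/(2n\beta_s).$$

While $t<4\nu/\epsilon$, it multiplies $t$ by $1+1/(8\sqrt\nu)$ and takes one full Newton step for $g_t$. It returns the last pair $(\mathbf X,\mathbf z)$.

**3.2.2. Selecting the Edges.** The output of PATH is generally dense. We keep its largest off-diagonal entries and then fix further edges one at a time. Each choice raises one undecided entry to a threshold and shrinks all undecided entries by a common factor. The choices are guided by

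$$\Psi_r(\mathbf v)\triangleq\frac{\|\mathbf v\|_1^2}{r}-\Big(1-\frac1r\Big)\|\mathbf v\|_2^2,$$

which will bound the cost of reducing $\mathbf v$ to $r$ entries.

**Algorithm 1** (ROUND$(\mathbf x)$)

1. If $\|\mathbf x\|_0\le k$, return $\mathbf x$.
2. Sort the entries as $|x_{(1)}|\ge|x_{(2)}|\ge\cdots$. Let $j\ge0$ be the least integer with $(k-1-j)|x_{(j+1)}|<\sum_{i>j}|x_{(i)}|$. Let $\mathcal A$ be the support of $\mathbf x$ without its $j$ largest entries, and set $r=k-j$.
3. **While** $r\ge2$:
   - Set $\tau=\|\mathbf x_{\mathcal A}\|_1/(r-1)$ and $p_e=|x_e|/\tau$ for $e\in\mathcal A$.
   - Set $Z=\sum_{e\in\mathcal A}p_e/(1-p_e)$ and $\theta=Z/(1+Z)$.
   - For $e\in\mathcal A$, form $\mathbf x^e=\mathbf x-(1-\theta)\mathbf x_{\mathcal A}+\theta\tau(1-p_e)\operatorname{sgn}(x_e)\mathbf 1_e$.
   - Choose $e$ minimizing $\varphi(\mathbf x^e)+\Psi_{r-1}(\theta\mathbf x_{\mathcal A\setminus\{e\}})$ to within $\epsilon/(4k)$.
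   - Set $\mathbf x\leftarrow\mathbf x^e$, $\mathcal A\leftarrow\mathcal A\setminus\{e\}$, and $r\leftarrow r-1$.
4. Among the vectors $\mathbf x-\mathbf x_{\mathcal A}+\|\mathbf x_{\mathcal A}\|_1\operatorname{sgn}(x_e)\mathbf 1_e$ with $e\in\mathcal A$, return one minimizing $\varphi$ to within $\epsilon/(4k)$.

**3.2.3. Refining the Solution.** The last stage alternates a Newton step with an exchange of one edge. Exchanges of this general type appear in Beck and Eldar (2013) and Yuan et al. (2017). Standardization allows a fixed stepsize.

**Algorithm 2** (REFINE$(\mathbf X^0)$)

Choose $E_0$ with $E(\mathbf X^0)\subseteq E_0\subseteq\mathcal E$ and $|E_0|=k$. **For** $\ell=0,1,\ldots$:

1. *Newton step.* Obtain $\widetilde{\mathbf X}^\ell$ from $\mathbf X^\ell$ by a damped Newton step for $f$ on $\mathcal V(E_\ell)$. Put $\mathbf G=\nabla f(\widetilde{\mathbf X}^\ell)$.
2. *Exchange step.* Choose $e\in E_\ell$ minimizing $|\widetilde X^\ell_e|$ and $e'\in\mathcal E\setminus E_\ell$ maximizing $|G_{e'}|$. Put $\mathbf X'=\widetilde{\mathbf X}^\ell-\widetilde X^\ell_e\mathbf M_e-\frac1{16}G_{e'}\mathbf M_{e'}$.
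3. *Update.* If $|\widetilde X_e^\ell|<|G_{e'}|/16$, $\mathbf X'\succ\mathbf 0$, and $f(\mathbf X')\le f(\widetilde{\mathbf X}^\ell)-G_{e'}^2/32$, set $\mathbf X^{\ell+1}=\mathbf X'$ and $E_{\ell+1}=(E_\ell\setminus\{e\})\cup\{e'\}$. Otherwise set $\mathbf X^{\ell+1}=\widetilde{\mathbf X}^\ell$ and $E_{\ell+1}=E_\ell$.

**3.2.4. The Complete Scheme.** Trying several values of $s$ removes any need to know the sparsity or the eigenvalues of a competing model.

**Algorithm 3** (Homotopy Newton Algorithm with Rounding)

1. **For** each $s\in\{1,\ldots,k-1\}\cup\{k/4\}$:
   - Compute $(\mathbf X,\mathbf z)=\mathrm{PATH}(s)$ and $\mathbf x'=\mathrm{ROUND}((X_e)_{e\in\mathcal E})$.
   - Find a positive definite $\mathbf X_s\in\mathcal V$ with off-diagonal entries $\mathbf x'$ and $f(\mathbf X_s)\le\varphi(\mathbf x')+\epsilon/8$.
2. Let $\mathbf X^0$ minimize $f$ among the matrices $\mathbf X_s$ to within $\epsilon/8$.
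3. Run REFINE$(\mathbf X^0)$.

## 4. Convergence Analysis

We analyze the three procedures separately and combine them in Theorem 2.

**Lemma 5.** *For each $s$ used in Algorithm 3, PATH$(s)$ takes $O(n\log(n/\epsilon))$ Newton steps and returns a relative interior point $v$ of $\mathcal Q_s$ with $F_s(v)\le F_s^*+\epsilon/2$.*

**Proof.** We show that the decrement of $g_t$ is at most $1/9$ initially and after every step.

At the initial point, the gradient of $B$ vanishes on the affine hull of $\mathcal Q_s$, and its Hessian in $\mathbf X$ is $72/\beta_s^2$ times the identity. The gradient of $F_s$ is the projection of $(\mathbf S-2\mathbf I/\beta_s,\mathbf 0)$, whose entries have magnitude at most one. The decrement is thus at most $tn\beta_s/\sqrt{72}<1/9$.

Let $t'=(1+\vartheta)t$ with $\vartheta=1/(8\sqrt\nu)$. We have $\nabla g_{t'}=(1+\vartheta)\nabla g_t-\vartheta\nabla B$ and $\nabla^2g_{t'}\succeq\nabla^2g_t\succeq\nabla^2B$. Hence the decrement of $g_{t'}$ is at most $(1+\vartheta)/9+1/8\le1/4$. By Lemmas 3(ii) and 4, one Newton step restores the bound $1/9$.

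Let $v_t$ minimize $g_t$. For $w\in\mathcal Q_s$, convexity and Lemma 3(iii) give

$$t\big(F_s(v_t)-F_s(w)\big)\le\langle\nabla B(v_t),w-v_t\rangle\le\nu.$$

For the current point $v$, Lemma 3(ii) gives

$$t\big(F_s(v)-F_s(v_t)\big)\le g_t(v)-g_t(v_t)+\langle\nabla B(v_t),v_t-v\rangle\le\tfrac1{81}+\tfrac17\sqrt\nu\le\nu.$$

At termination, the error is therefore at most $2\nu/t\le\epsilon/2$. The step count follows from $\nu=O(n^2)$ and $\beta_s\le n$. □

The next lemma shows that rounding costs no more than the penalty already included in $F_s$. The averaging argument refines Maurey's sampling method (Pisier 1981; see also Shalev-Shwartz et al. 2010). The odds $p/(1-p)$ are familiar from fixed-size sampling (Sampford 1967).

**Lemma 6.** *Let $\mathbf x\in\mathbb R^{\mathcal E}$ and $\mathbf z\in(0,1]^{\mathcal E}$ with $\sum_ez_e=s\le k-1$. Then $\mathbf x'=\mathrm{ROUND}(\mathbf x)$ has at most $k$ nonzeros, and*

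$$\varphi(\mathbf x')\le\varphi(\mathbf x)+\frac sk\sum_ex_e^2\Big(\frac1{z_e}-1\Big)+\frac\epsilon4.$$

**Proof.** We may assume $\|\mathbf x\|_0>k$. The test in Step 2 holds for $j=k-2$, so initially $r\ge2$. The algorithm keeps $j$ entries and selects $r=k-j$ more, which proves the sparsity bound. We track the potential $\varphi(\mathbf x)+\Psi_r(\mathbf x_{\mathcal A})$.

*The initial potential.* Let $\sigma=\|\mathbf x_{\mathcal A}\|_1$ and $\tau=\sigma/(r-1)$. If $j\ge1$, minimality of $j$ gives $r|x_{(j)}|\ge|x_{(j)}|+\sigma$. Thus every kept entry has magnitude at least $\tau$.

Define $z'_e\in(0,1]$ by $1/z'_e-1=\frac s{k-1}(1/z_e-1)$. Then $z'_e\le(k-1)z_e/s$, so $\sum_ez'_e\le k-1$. The quantity $x_e^2(1/z'_e-1)+\tau^2z'_e$ is always at least $2\tau|x_e|-x_e^2$, and it is at least $\tau^2$ if $|x_e|\ge\tau$. Use the first bound on $\mathcal A$ and the second on the kept entries to obtain

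$$\sum_ex_e^2\Big(\frac1{z'_e}-1\Big)\ge j\tau^2+2\tau\sigma-\|\mathbf x_{\mathcal A}\|_2^2-(k-1)\tau^2=\frac r{r-1}\Psi_r(\mathbf x_{\mathcal A}).$$

Since $(r-1)/r\le(k-1)/k$, it follows that

$$\Psi_r(\mathbf x_{\mathcal A})\le\frac sk\sum_ex_e^2\Big(\frac1{z_e}-1\Big).\tag{6}$$

*An averaging inequality.* Suppose that $\mathbf x=\mathbf y+\sum_e\pi_ec_e\mathbf 1_e$ for a probability vector $\boldsymbol\pi$. By (4) and convexity,

$$\sum_e\pi_e\varphi(\mathbf y+c_e\mathbf 1_e)\le\varphi(\mathbf y)+\langle\nabla\varphi(\mathbf y),\mathbf x-\mathbf y\rangle+\sum_e\pi_ec_e^2\le\varphi(\mathbf x)+\sum_e\pi_ec_e^2.\tag{7}$$

*One pass through Step 3.* Initially $|\mathcal A|>r$ and $0<|x_e|<\tau$ on $\mathcal A$. These properties persist while $r\ge2$, because $(r-2)|x_{e'}|+|x_e|<\|\mathbf x_{\mathcal A}\|_1$ for $e,e'\in\mathcal A$. In particular, $0<p_e<1$.

Put $m=r-1=\sum_ep_e$ and $d=\sum_ep_e(1-p_e)$. Substituting $\sum_ep_e^2=m-d$ yields

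$$\Psi_r(\mathbf x_{\mathcal A})=\frac{\tau^2dm}{m+1},\qquad\Psi_{r-1}(\theta\mathbf x_{\mathcal A\setminus\{e\}})=\theta^2\tau^2\Big[(1-p_e)^2+\Big(1-\frac1m\Big)d\Big].$$

Take $\pi_e=p_e/(Z(1-p_e))$, $\mathbf y=\mathbf x-(1-\theta)\mathbf x_{\mathcal A}$, and $c_e=\theta\tau(1-p_e)\operatorname{sgn}(x_e)$. Then $\pi_ec_e=\theta x_e/Z=(1-\theta)x_e$, so (7) applies. Also, $\sum_e\pi_e(1-p_e)^2=d/Z$. The $\boldsymbol\pi$-average of the new potential therefore exceeds $\varphi(\mathbf x)$ by at most

$$\tau^2d\,\theta^2\Big(\frac2Z+1-\frac1m\Big)=\tau^2d\Big(1-\frac{1+Z^2/m}{(1+Z)^2}\Big)\le\frac{\tau^2dm}{m+1}.$$

The last step is the Cauchy–Schwarz inequality $(1+Z)^2\le(1+m)(1+Z^2/m)$. Hence some choice of $e$ does not increase the potential.

*Step 4.* Apply (7) with $\mathbf y=\mathbf x-\mathbf x_{\mathcal A}$, $\pi_e=|x_e|/\|\mathbf x_{\mathcal A}\|_1$, and $c_e=\|\mathbf x_{\mathcal A}\|_1\operatorname{sgn}(x_e)$. Some candidate has value at most $\varphi(\mathbf x)+\Psi_1(\mathbf x_{\mathcal A})$.

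There are at most $k$ selections, each with error at most $\epsilon/(4k)$. Together with (6), this proves the lemma. □

**Theorem 1.** *Start Algorithm 2 at any feasible point of (1). Its iterates are feasible, and $f(\mathbf X^\ell)$ is nonincreasing. Either $f(\mathbf X^\ell)\to-\infty$, or the whole sequence converges Q-quadratically to a strict local minimizer $\overline{\mathbf X}$ of (1) that satisfies (2) with $T=1/16$.*

**Proof.** Feasibility and monotonicity follow from Lemma 3(i) and the acceptance test. Suppose that the values are bounded below. Then the Newton decrements $\lambda_\ell$ tend to zero, and the numbers $G_{e'}^2$ are summable over accepted exchanges. An accepted exchange has Frobenius length at most $|G_{e'}|/8$, so $\mathbf X^{\ell+1}-\widetilde{\mathbf X}^\ell\to\mathbf 0$.

By Lemma 3(ii), $f$ has a unique minimizer $\mathbf Y_\ell$ on $\mathcal V(E_\ell)$ for all large $\ell$. Only finitely many such matrices exist, so Lemma 3 gives

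$$\|\mathbf X^\ell-\mathbf Y_\ell\|_F=O(\lambda_\ell),\qquad\|\widetilde{\mathbf X}^\ell-\mathbf Y_\ell\|_F=O(\lambda_\ell^2).$$

Thus $\mathbf Y_{\ell+1}-\mathbf Y_\ell\to\mathbf 0$. Consequently $\mathbf Y_\ell$ is eventually a constant matrix $\overline{\mathbf X}$, and $\mathbf X^\ell\to\overline{\mathbf X}$.

The gradient $\overline{\mathbf G}=\mathbf S-\overline{\mathbf X}^{-1}$ vanishes on the diagonal and on $E_\ell$ for all large $\ell$. Hence $\lambda_\ell=O(\|\mathbf X^\ell-\overline{\mathbf X}\|_F)$, and

$$\|\widetilde{\mathbf X}^\ell-\overline{\mathbf X}\|_F=O(\|\mathbf X^\ell-\overline{\mathbf X}\|_F^2).\tag{8}$$

The matrix $\mathbf W=\overline{\mathbf X}^{-1}$ has unit diagonal. Therefore $\overline X_{ii}\ge1$ and $\bar g\triangleq\max_{e\in\mathcal E}|\overline G_e|\le2$.

*Case 1* ($\bar g=0$). Here $\overline{\mathbf X}$ is the unique minimizer of $f$ on $\mathcal V$, and (2) holds for every $T$. An accepted exchange has length $O(|G_{e'}|)=O(\|\widetilde{\mathbf X}^\ell-\overline{\mathbf X}\|_F)$, so (8) gives the quadratic rate.

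*Case 2* ($\bar g>0$). Now $|G_{e'}|\to\bar g$, so only finitely many exchanges are accepted. Eventually $E_\ell$ is a fixed set $E$, and (8) again gives the rate.

We claim that $|\overline X_e|\ge\bar g/16$ on $E$. Otherwise, pass to a subsequence on which the selected pair $e,e'$ is constant. Then $|\overline X_e|<\bar g/16$ and $|\overline G_{e'}|=\bar g$, and the trial steps converge to $\mathbf H=-\overline X_e\mathbf M_e-\frac1{16}\overline G_{e'}\mathbf M_{e'}$. For every edge $a$,

$$\|\mathbf W^{1/2}\mathbf M_a\mathbf W^{1/2}\|_F^2=2(1+W_a^2)\le4.$$

Lemma 1 thus applies with $u\le\bar g/4\le1/2$. It shows that $\overline{\mathbf X}+\mathbf H\succ\mathbf 0$ and

$$f(\overline{\mathbf X}+\mathbf H)-f(\overline{\mathbf X})\le-\bar g^2/8+u^2\le-\bar g^2/16.$$

By continuity, infinitely many exchanges are accepted, a contradiction. This proves the claim.

It follows that $\overline{\mathbf X}$ has exactly $\kappa$ nonzeros, all of magnitude at least $\bar g/16$. For $0<t<1/16$, the matrix $\overline{\mathbf X}-t\overline{\mathbf G}$ has the same entries in these positions and strictly smaller magnitudes in every other allowed position. This proves (2). All feasible matrices near $\overline{\mathbf X}$ lie in $\mathcal V(E)$, where $\overline{\mathbf X}$ is the unique minimizer. □

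We can now state the main result. Let $\operatorname{gain}(\mathbf X)=f(\mathbf I)-f(\mathbf X)$ be the improvement over the best model without edges.

**Theorem 2.** *Under Assumption 1 alone, Algorithm 3 has the following properties.*

*i. The matrix $\mathbf X^0$ is feasible for (1), and $f(\mathbf X^0)\le\mathrm{OPT}(s,\beta)+\epsilon$ for every $\beta>1$ and every integer $s\ge1$ with $\beta^2s\le k$.*

*ii. For every feasible point $\mathbf Y$ of (1), including any global minimizer,*

$$\operatorname{gain}(\mathbf X^0)\ge\frac{\operatorname{gain}(\mathbf Y)}{4\max\{1,\sigma_{\max}(\mathbf Y)-1\}}-\epsilon.$$

*iii. Each of the at most $k$ relaxations takes $O(n\log(n/\epsilon))$ Newton steps, with an absolute implied constant, and each rounding takes at most $k$ selections. For rational $\mathbf S$, a rational matrix satisfying (i) and (ii) can be computed deterministically in time polynomial in the input length and $\log(1/\epsilon)$.*

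*iv. All later iterates satisfy (i) and (ii). Either their objective values tend to $-\infty$, or they converge Q-quadratically to a strict local minimizer satisfying (i), (ii), and (2) with $T=1/16$. The second alternative holds whenever (1) is bounded below, and in particular when it has a nonempty compact level set.*

**Proof.** Let $(\mathbf X,\mathbf z)=\mathrm{PATH}(s)$, and let $\mathbf x$ collect the off-diagonal entries of $\mathbf X$. Since $\varphi(\mathbf x)\le f(\mathbf X)$, Lemmas 5 and 6 give $\varphi(\mathbf x')\le F_s(\mathbf X,\mathbf z)+\epsilon/4\le F_s^*+3\epsilon/4$. Hence $\mathbf X^0$ is feasible and

$$f(\mathbf X^0)\le F_s^*+\epsilon\quad\text{for every }s\text{ used by the algorithm}.\tag{9}$$

i. The hypotheses imply $s\le k-1$ and $\beta\le\beta_s$. Given $\mathbf Y$ as in the definition of $\mathrm{OPT}(s,\beta)$, let $\mathbf z$ be the indicator of an $s$-element subset of $\mathcal E$ containing $E(\mathbf Y)$. Then $(\mathbf Y,\mathbf z)\in\mathcal Q_s$ and $F_s(\mathbf Y,\mathbf z)=f(\mathbf Y)$. Apply (9).

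ii. Take $s=k/4$, so that $\beta_s=2$. Put $\theta=1/\max\{1,\sigma_{\max}(\mathbf Y)-1\}$ and $\mathbf Y'=\theta\mathbf Y+(1-\theta)\mathbf I$. Then $\mathbf Y'\preceq2\mathbf I$, and concavity gives $\operatorname{gain}(\mathbf Y')\ge\theta\operatorname{gain}(\mathbf Y)$. Let $\mathbf z$ be the indicator of a $k$-element subset of $\mathcal E$ containing $E(\mathbf Y)$. The point $\frac14(\mathbf Y',\mathbf z)+\frac34(\mathbf I,\mathbf 0)$ lies in $\mathcal Q_s$. Lemma 4 gives $F_s^*\le\frac14f(\mathbf Y')+\frac34f(\mathbf I)$, and (9) yields the claim.

iii. The counts follow from Lemmas 5 and 6. For the bit complexity, we solve the convex subproblems by the ellipsoid method (Grötschel et al. 1988). Given polynomial-time separation and evaluation, that method minimizes a Lipschitz convex function over a convex body in time polynomial in the input length, the dimension, and the logarithms of the inverse accuracy, the Lipschitz constant, the outer radius, and the inverse inner radius.

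For the relaxation, contract the closure of $\mathcal Q_s$ by the factor $1-\delta$ toward the point $\mathbf X=\mathbf I/2$, $z_e=s/N$, where $\delta=\epsilon/(8n^2)$. The value at that point is at most $2n$, and $F_s^*\ge-n\log n$. By convexity, contraction raises the infimum by at most $\epsilon/4$. On the contracted set, $\mathbf X\succeq\delta\mathbf I/2$ and $z_e\ge\delta s/N$, so the four quantities above are bounded by a polynomial in $n/\epsilon$.

For $\varphi$, the unit diagonal of $\mathbf X(\mathbf x)^{-1}$ implies $\mathbf X(\mathbf x)\succeq\mathbf I/n$ and $X_{ii}(\mathbf x)\le1+\|\mathbf x\|_1$. We may therefore minimize over the diagonals with $\mathbf X\succeq\mathbf I/n$ and $X_{ii}\le3+\|\mathbf x\|_1$. This set contains a unit ball, and $\nabla f$ is polynomially bounded on it.

Finally, in Algorithm 1, $\mathbf x_{\mathcal A}$ is always a scalar multiple of the corresponding part of the input. Thus $p_e$ and $\theta$ depend only on the input, $\mathcal A$, and $r$. All rationals that occur have polynomial length.

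iv. This follows from Theorem 1 and the continuity of $f$. □

## 5. Hardness of Approximation

Theorem 2 matches $\mathrm{OPT}(s,\beta)$ with $\lceil\beta^2s\rceil$ edges. We now show that the factor cannot be reduced, even when $\mathfrak I=\emptyset$ and $\mathbf S$ is positive definite.

A *label cover* instance is a bipartite multigraph with sides $U,V$ and a label set for each side. Each edge $c=(u,v)$, called a constraint, carries a map $\pi_c$ from left labels to right labels. A labeling satisfies $c$ if $\pi_c$ sends the label of $u$ to that of $v$.

We use the following consequence of the PCP and parallel repetition theorems (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). For each $\delta_0>0$, it is NP-hard to distinguish satisfiable instances from instances in which every labeling satisfies at most a $\delta_0$ fraction of the constraints. This holds with label sets of constant size and with equal degrees within each side.

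We need soundness on every vertex subset. The construction below is in the spirit of fortification (Moshkovitz 2014).

**Lemma 7.** *For every $\delta\in(0,1)$, it is NP-hard to distinguish the following cases for $d$-regular label cover instances with $|U|=|V|=q$, where $d$ is part of the input.*

*YES: Some labeling satisfies all constraints.*

*NO: For every vertex set $R$, every labeling of $R$ satisfies at most $\delta d|R|$ constraints inside $R$.*

**Proof.** Start from an instance on $U_0,V_0$ with $\delta_0=\delta^2$, and let $m=\lceil\delta^{-2}\rceil$. Put $U=U_0^m\times V_0$ and $V=V_0\times U_0^m$. The second factors serve only to balance the sides. For each left vertex $((u_1,\ldots,u_m),\cdot)$, each $i\le m$, and each original constraint $(u_i,v)$, add a constraint to every right vertex $(v,\cdot)$. Left labels are $m$-tuples, and the new constraint applies the original map to the $i$th component.

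The new instance is regular and has polynomial size, and satisfiability is preserved. In a uniformly random new constraint, condition on $i$, on the $u_j$ with $j\ne i$, and on the balancing coordinates. What remains is a uniformly random original constraint under a fixed labeling. Thus the soundness bound $\delta^2$ is preserved.

Let $R$ have densities $\mu,\mu'$ on the two sides, and put $\chi=\mu+\mu'=|R|/q$. There are $dq$ constraints, so we must bound the satisfied fraction by $\delta\chi$. If $\chi>2\delta$, soundness suffices.

Suppose that $\chi\le2\delta$. For $u\in U_0$, let $\psi(u)$ be the probability that a random copy of a random original neighbor of $u$ lies in $R$. For a random left vertex, $m^{-1}\sum_i\psi(u_i)$ has mean $\mu'$ and variance at most $\mu'/m$. By Cauchy–Schwarz, the fraction of all constraints lying inside $R$ is at most

$$\mu\mu'+\sqrt{\mu\mu'/m}\le\chi^2/4+\delta\chi/2\le\delta\chi.\qquad\square$$

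Fix a rational $\beta>1$, and let $\rho\le1/4$ be the reciprocal of an integer with $1/\beta+2\rho<1$. Set

$$\alpha=1/\beta+\rho,\qquad a=\alpha+2\rho,\qquad C=(1-\rho)^{-2}+\rho,\qquad\delta=\rho^7/2.$$

Take an instance from Lemma 7. Let $P$ be the set of vertex–label pairs, and put $p=|P|$. Let $P_w$ consist of the pairs at vertex $w$, and let $P_c=P_u\cup P_v$ for $c=(u,v)$. Put $\varsigma_i=1$ for left pairs and $\varsigma_i=-1$ for right pairs. Extend $\pi_c$ to $P_c$ by letting it act as the identity on right labels.

We use three $P\times P$ matrices supported on $P_c\times P_c$: the identity $\mathbf I_c$, the all-ones matrix $\mathbf J_c$, and the matrix $\mathbf Q_c$ with entries $\varsigma_i\varsigma_j$ if $\pi_c(i)=\pi_c(j)$ and zero otherwise. Each is positive semidefinite with unit diagonal on $P_c$. Define

$$\mathbf A_c=\alpha\mathbf I_c+(1-\alpha-\rho)\mathbf Q_c+\rho\mathbf J_c,\qquad\mathbf A=\frac1d\sum_c\mathbf A_c.$$

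Every index lies in exactly $d$ sets $P_c$. Hence $\mathbf A$ has unit diagonal and $\mathbf A\succeq\alpha\mathbf I$.

**Lemma 8.** *In the YES case, some $\mathbf y\in\{0,1\}^P$ with $2q$ ones satisfies $\mathbf y^T\mathbf A\mathbf y=2qa$. In the NO case, every $\mathbf Z\in\mathbb R^{P\times P}$ satisfies*

$$2\langle\mathbf J,\mathbf Z\rangle-\operatorname{tr}(\mathbf{AZAZ}^T)\le C\|\mathbf Z\|_0.\tag{10}$$

**Proof.** Let $\mathbf y$ indicate a satisfying labeling. The quadratic forms of $\mathbf I_c,\mathbf Q_c,\mathbf J_c$ at $\mathbf y$ equal $2,0,4$, respectively. Summing over the $dq$ constraints proves the first claim.

For the second, let $\sigma_{cc'}$ and $t_{cc'}$ be the sum and the number of the nonzero entries of $\mathbf Z$ in the block $P_c\times P_{c'}$. Then $\sum_{c,c'}t_{cc'}=d^2\|\mathbf Z\|_0$. The left side of (10) equals $d^{-2}\sum_{c,c'}\Gamma_{cc'}$, where

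$$\Gamma_{cc'}=2\sigma_{cc'}-\operatorname{tr}(\mathbf A_c\mathbf Z\mathbf A_{c'}\mathbf Z^T).$$

The trace expands into nine nonnegative terms. The term containing $\mathbf J_c$ and $\mathbf J_{c'}$ is $\rho^2\sigma_{cc'}^2$. Thus $\Gamma_{cc'}\le L\triangleq\rho^{-2}$ for every block.

A *clash* in a block is a pair of nonzero positions $(i,j),(i',j')$ with

$$\pi_c(i)=\pi_c(i'),\qquad\pi_{c'}(j)=\pi_{c'}(j'),\qquad\varsigma_i\varsigma_j\ne\varsigma_{i'}\varsigma_{j'}.$$

Consider a nonzero block without a clash. For $\mathbf B\in\{\mathbf I_c,\mathbf Q_c\}$ and $\mathbf B'\in\{\mathbf I_{c'},\mathbf Q_{c'}\}$, the number $\operatorname{tr}(\mathbf{BZB}'\mathbf Z^T)$ is a sum of squares of signed sums over the classes of a partition of the block. Within each class, all nonzero positions receive the same sign. By Cauchy–Schwarz, this number is at least $\sigma_{cc'}^2/t_{cc'}$. These four terms have total weight $(1-\rho)^2$, and maximizing over $\sigma_{cc'}$ gives

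$$\Gamma_{cc'}\le t_{cc'}/(1-\rho)^2.\tag{11}$$

Inequality (11) also holds if $t_{cc'}=0$ or $t_{cc'}\ge L$. Call a block *bad* if it has a clash and $t_{cc'}<L$. It remains to count bad blocks.

In a clash, either $i,i'$ lie at opposite ends of $c$ while $j,j'$ lie at one vertex $w$, or the same holds with rows and columns interchanged. Consider the first kind and fix $w$. Let $R_w$ contain the vertices $u$ for which $P_u\times P_w$ has between $1$ and $L$ nonzeros. Independently for each $u\in R_w$, choose one of these nonzeros uniformly and give $u$ the label of its row.

If $(c,c')$ is bad through such a clash at $w$, then both ends of $c$ lie in $R_w$, and $c$ is satisfied with probability at least $L^{-2}$. The NO condition therefore permits at most $L^2\delta d|R_w|$ such constraints $c$. There are $d$ choices of $c'$ incident to $w$, and $\sum_w|R_w|\le\|\mathbf Z\|_0$. Counting both kinds, there are at most $2L^2\delta d^2\|\mathbf Z\|_0$ bad blocks.

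Each bad block contributes at most $L$. Their total contribution to the left side of (10) is thus at most $2L^3\delta\|\mathbf Z\|_0=\rho\|\mathbf Z\|_0$. Summing (11) over the other blocks completes the proof. □

**Theorem 3.** *Fix a rational $\beta>1$ and constants $1\le\gamma<\beta^2$ and $0<\xi<1$. Let $\mathfrak I=\emptyset$. Unless P = NP, no polynomial-time algorithm, given an integer $s\ge1$ and a rational matrix $\mathbf S\succeq\mathbf I_n/\beta$ with unit diagonal, always returns a rational $\mathbf X\succ\mathbf 0$ with*

$$|E(\mathbf X)|\le\gamma s\qquad\text{and}\qquad f(\mathbf X)\le\mathrm{OPT}(s,\beta)+n^{1-\xi}.$$

**Proof.** Define

$$c_{\rm Y}=\frac{1-\rho}{(1+\rho)a^2},\qquad c_{\rm N}=\frac C{1-\rho}.$$

As $\rho\to0$, these tend to $\beta^2$ and $1$. Fix $\rho$ small enough that $c_{\rm Y}>\gamma c_{\rm N}$.

Let $M=1+2p^2/\rho$, $n_0=Mp$, and $\eta=\rho/(4\beta n_0)$. We first consider the $n_0\times n_0$ data matrix

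$$\mathbf S_0=\mathbf I_M\otimes\mathbf A+\eta(\mathbf J_M-\mathbf I_M)\otimes\mathbf J_p.$$

It has unit diagonal, and $\mathbf S_0\succeq(\alpha-\eta n_0)\mathbf I\succeq\mathbf I/\beta$. Put $s_1=\binom M2(2q)^2$ and $s_0=s_1+Mp^2$. The choice of $M$ ensures that $s_0\le(1+\rho)s_1$.

Let $\mathbf X^\circ=\mathbf I_M\otimes\mathbf A^{-1}$ and $f^\circ=f(\mathbf X^\circ)$. For a symmetric $\mathbf H$ with $p\times p$ blocks $\mathbf H_{ij}$, the quantities in Lemma 1 are

$$\langle\nabla f(\mathbf X^\circ),\mathbf H\rangle=2\eta\Theta,\qquad\Theta=\sum_{i<j}\langle\mathbf J,\mathbf H_{ij}\rangle,\qquad u^2=\sum_{i,j}\operatorname{tr}(\mathbf A\mathbf H_{ij}\mathbf A\mathbf H_{ij}^T).$$

*Case 1* (YES). With $\mathbf y$ from Lemma 8, take $\mathbf H=-\eta a^{-2}(\mathbf J_M-\mathbf I_M)\otimes\mathbf y\mathbf y^T$ and $\mathbf Y=\mathbf X^\circ+\mathbf H$. Then

$$u^2=2\eta^2s_1/a^2=-2\eta\Theta,\qquad u\le\beta\eta n_0=\rho/4.$$

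The matrix $\mathbf Y$ has at most $s_0$ edges and satisfies $\mathbf 0\prec\mathbf Y\preceq(1+u)\mathbf X^\circ\preceq\beta\mathbf I$. Lemma 1 gives

$$f(\mathbf Y)-f^\circ\le-u^2+\frac{u^2}{2(1-u)}\le-\frac{(1-\rho)u^2}2\le-c_{\rm Y}\eta^2s_0.\tag{12}$$

*Case 2* (NO). Let $\mathbf X\succ\mathbf 0$ be arbitrary, and put $\mathbf H=\mathbf X-\mathbf X^\circ$. The blocks $\mathbf H_{ij}$ with $i<j$ contain at most $|E(\mathbf X)|$ nonzeros in total. Applying (10) to $t\mathbf H_{ij}$ and summing gives

$$2t\Theta-t^2u^2/2\le C|E(\mathbf X)|\quad\text{for all }t\in\mathbb R.$$

Hence $2\eta|\Theta|\le\zeta u$, where $\zeta=\eta\sqrt{2C|E(\mathbf X)|}$. Since $C\le4$, we have $2\zeta\le4\eta n_0\le\rho$. By Lemma 1,

$$f(\mathbf X)-f^\circ\ge-\zeta u+\frac{u^2}{2(1+u)}.$$

If the right side is negative, then $1/(1+u)>1-2\zeta\ge1-\rho$, so it is at least $-\zeta u+(1-\rho)u^2/2$. In all cases,

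$$f(\mathbf X)-f^\circ\ge-\frac{\zeta^2}{2(1-\rho)}=-c_{\rm N}\eta^2|E(\mathbf X)|.\tag{13}$$

*Amplifying the gap.* Let $\mathbf S=\mathbf I_K\otimes\mathbf S_0$, $n=Kn_0$, and $s=Ks_0$. A polynomially large $K$ ensures that

$$(c_{\rm Y}-\gamma c_{\rm N})\eta^2s\ge4n^{1-\xi}.$$

In the YES case, (12) applied to each copy gives $\mathrm{OPT}(s,\beta)\le Kf^\circ-c_{\rm Y}\eta^2s$. In the NO case, Fischer's determinant inequality shows that deleting the entries between different copies cannot increase $f$. Summing (13) then gives $f(\mathbf X)\ge Kf^\circ-\gamma c_{\rm N}\eta^2s$ whenever $|E(\mathbf X)|\le\gamma s$.

The objective values returned by the supposed algorithm in the two cases are thus separated by a computable interval of length at least $3$. Evaluating $f(\mathbf X)-Kf^\circ$ to within $1$ decides the problem of Lemma 7 in polynomial time. □

## 6. Conclusions

For standardized data, the factor by which a polynomial-time method must enlarge a Gaussian graphical model in order to match its likelihood is exactly $\beta^2$, unless P = NP. Here $\beta$ bounds the largest eigenvalue of the competing inverse covariance matrix. The factor is attained without compact level sets, a lower eigenvalue bound, or a statistical model. When the problem is bounded below, the same algorithm converges quadratically to a strict local minimizer that retains the global guarantee.

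The results are theoretical. The Newton systems in the relaxation have $O(n^2)$ unknowns, and we have not tested the method numerically. The algorithm can use any solver that reaches the accuracy of Lemma 5, so first-order methods for the relaxation are a natural subject for computational study.
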